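\documentclass[11pt,letterpaper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,mathtools,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{The Worst-Case Cost of Held-Out Tests for Conditional Distribution Equality with Finite Responses: Linear or Nearly Quadratic}
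\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests built from generative models learn a score on one part of the data and evaluate it on another. We ask how many observations such a held-out test needs, in the worst case, to match an arbitrary valid test on $n$ observations. The level and power are fixed, the covariate law is unknown and unrestricted, and the held-out test must be valid given its training data. For equality of conditional distributions from possibly dependent pairs, $O(n)$ observations suffice when the responses are binary. With $r\ge3$ response values the answer is $n^2\log r$, up to a factor of order $\log^3(n\log r)$. With real responses no finite number suffices, once $n$ exceeds a constant. More generally, we classify all hypotheses that confine the conditional law of a finite response to a closed convex set. The cost is at most linear if the set is a simplex cut out by linear equations, and is quadratic up to logarithms otherwise. The upper bounds do not depend on the covariate dimension. The lower bounds come from violations of Bell inequalities.
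\end{abstract}

\noindent\textbf{Keywords.} Bell inequality; conditional distribution; generative model; sample complexity; sample splitting.

\smallskip
\noindent\textbf{MSC codes.} 62G10, 62C20

\section{Introduction}\label{sec:intro}

Checking a simulator against data, or comparing two predictive models, often comes down to deciding whether two responses have the same distribution given a common context. When the context is high-dimensional, a popular strategy is to let a learning algorithm search for a discrepancy and then confirm it on fresh data. This paper determines how much that strategy can lose.

Let $(X,Y,Z)$ be a random triple in which $X$ and $Y$ may be dependent given $Z$. The conditional distribution equality (CDE) hypothesis is
\begin{equation}\label{eq:cde}
H_0:\ \PP_{X\mid Z}=\PP_{Y\mid Z}\quad\text{almost surely.}
\end{equation}
\citet{jin2026} train conditional generators for $X$ and $Y$ on one fold. On the other fold they studentize the mean of the scores
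\begin{equation}\label{eq:jin}
\big\langle \cK(X_i,\cdot)-\cK(Y_i,\cdot),\ \wh g_X(Z_i)-\wh g_Y(Z_i)\big\rangle ,
\end{equation}
where $\cK$ is a kernel and $\wh g_X,\wh g_Y$ are kernel embeddings of generated samples. The roles of the folds are then exchanged. No smoothing over $Z$ is needed, but the theory assumes that the generators are learned successfully.

Whether learning is an adequate route to testing is therefore left open. Suppose that some test of \eqref{eq:cde}, of any form, detects a class of alternatives from $n$ observations. Can a score always be learned from a comparable sample so that a held-out test detects the same class?

The answer changes abruptly between two and three response values. For binary responses, $O(n)$ observations always suffice. For three values, there are classes on which every held-out test that is valid given its training data needs order $n^2/\log^3n$ observations, whatever the learner and its computing budget. On these classes $\PP_{X\mid Z}$ and $\PP_{Y\mid Z}$ are mutually singular. Conversely, for a fixed finite response set, $O(n^2)$ observations always suffice, in every covariate dimension.

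The source of the gap is familiar in physics. Under the null, two observations are independent given their covariates, and each obeys the null constraint. Their joint law must then satisfy certain inequalities, of the kind introduced by \citet{bell1964}. These inequalities can fail even though each observation still obeys the constraint conditionally on the other. In that situation the data refute the null without revealing a direction in which a new observation will violate it.

\subsection{Related Literature and Our Contributions}

The paired problem \eqref{eq:cde} was studied with nearest neighbors by \citet{chatterjee2024}, and generators were used for a related unpaired problem by \citet{gao2026}. Learned scores also underlie classifier and witness two-sample tests \citep{kim2021,kubler2022}. Sample-splitting tests are known to attain, or nearly attain, minimax rates in a number of specific models \citep{gerber2023,kim2024,lundborg2024}. These works treat particular classes of alternatives. We compare with every valid test, and hence with the minimax test for every class.

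In learning theory, \citet{vadhan2017} and \citet{kothari2018} convert algorithms that refute random binary labels into learners, with polynomial overhead. Complete-class theorems for e-values and e-processes under linear constraints are given by \citet{larsson2025} and \citet{clerico2026}. They concern a single observation, or hypotheses that constrain each observation given the past. The gap found here arises because a test for i.i.d.\ data can use more than such constraints.

Our main contribution is a classification of all closed convex conditional hypotheses on a finite response set into a linear and a nearly quadratic case (Theorem~\ref{th:dich}). For CDE we also find the dependence on the number of response values, up to logarithms (Theorem~\ref{th:cde}). The hard alternatives defeat cross-fitted and sequential betting tests as well (Theorem~\ref{th:hard} and Remark~\ref{rem:scope}).

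The proofs draw on several earlier ideas. Matrices like those in Section~\ref{sec:pop} go back to \citet{popescu1994}, and the general classification uses the theorem of \citet{aubrun2021} on tensor products of cones. The CDE results do not need that theorem. The quadratic upper bound is a boosting argument in the spirit of \citet{trevisan2009}, and its order parallels the de Finetti bounds of \citet{brandao2017}. The linear upper bound adapts the forward and reverse martingale argument of \citet{adenali2023}. The lower bound uses Chebyshev moment matching, as in \citet{wu2019}. Its main new step is to match moments of the hidden vertex degrees of a sparse graph. This keeps the Bell violation on a typical edge, while each response obeys the null constraint given all its neighbors at once.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $Pf=\int f\,dP$, and $\KL$ for Kullback--Leibler divergence. Laws on a finite set $\cU$ are column vectors, $\Delta$ is the set of all of them, and $\mathbf e_u$ is the point mass at $u$. For a nonnegative vector $x$, $|x|$ is the sum of its entries. A sample with its $i$th element removed is $v_{-i}$. Covariate spaces are standard Borel, and tests are measurable functions with values in $[0,1]$.

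\section{Held-Out Testing of Conditional Hypotheses}

We first identify the relevant geometric property of the null. We then define held-out tests, describe a learner, and state the sample size bounds.

\subsection{Population structure of the null}\label{sec:pop}

An observation is $V=(Z,U)$, where $U$ takes values in a set $\cU$ with $k\ge2$ elements. Given a nonempty closed convex set $\cN\subseteq\Delta$, a law of $V$ is \emph{null} if
\begin{equation}\label{eq:null}
\PP_{U\mid Z}\in\cN\quad\text{almost surely.}
\end{equation}
The law of $Z$ is unrestricted. CDE with $r$ response values is the case $U=(X,Y)\in[r]^2$ and $\cN=\cN_r$, the set of laws on $[r]^2$ with equal marginals.

Let $\cC=\{tq:t\ge0,\ q\in\cN\}$. We call $\cN$ a \emph{linear simplex} if $\cN=\Delta\cap\operatorname{span}\cN$ and $\cN$ is the convex hull of affinely independent points. A \emph{Bell box} for $\cN$ is a law $M$ on $\cU^2$, viewed as a matrix, such that
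\[
\text{all rows and columns of $M$ lie in $\cC$,}\qquad
M\notin\operatorname{conv}\{q\,q'^\top:q,q'\in\cN\}.
\]
Under $M$, each coordinate obeys the null constraint given the other. Yet by the separation theorem there is $F:\cU^2\to[-1,1]$ with
\begin{equation}\label{eq:bell}
q^\top Fq'\le0\quad\text{for all }q,q'\in\cN,\qquad
\delta:=\sum_{u,u'}M(u,u')F(u,u')>0 .
\end{equation}
The three lemmas of this section are proved in Section~\ref{sm:lemmas}.

\begin{lemma}\label{lem:geom}
If $\cN$ is a linear simplex, then there is a matrix $A$ with columns in $\cC$ such that $Aq=q$ for all $q\in\cN$, and $\cN$ has no Bell box. Otherwise $\cN$ has a Bell box.
\end{lemma}

The set $\cN_2$ is a linear simplex, with vertices $\mathbf e_{11}$, $\mathbf e_{22}$ and $(\mathbf e_{12}+\mathbf e_{21})/2$. Here $xy$ abbreviates the pair $(x,y)$. For three values there is an explicit Bell box.

\begin{lemma}\label{lem:three}
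Index rows and columns by $12,23,31,21,32,13$, and set
\[
M=\frac1{17}\begin{pmatrix}
0&1&1&0&1&1\\ 1&1&1&0&0&0\\ 1&1&1&0&0&0\\
0&0&0&1&1&1\\ 1&0&0&1&0&0\\ 1&0&0&1&0&0
\end{pmatrix},
\]
with zero rows and columns at $11,22,33$. Then $M$ is a Bell box for $\cN_3$, and \eqref{eq:bell} holds with $F=1\{M>0\}-8/9$ and $\delta=1/9$.
\end{lemma}

\subsection{Testing procedure}\label{sec:proc}

Throughout, the level is $0.05$ and the target power is $0.9$. A test $\phi$ on $n$ i.i.d.\ observations is \emph{valid} if it rejects with probability at most $0.05$ under every null law.

\smallskip
\noindent\textit{Held-out tests.}
Split the data into folds of fixed sizes $N_1$ and $N_2$. From the first fold, a possibly randomized learner produces a real score function $s$ and numbers $c_0,c_1$. On the second fold, compute $S_i=s(V_i,\kappa_i)$, where the $\kappa_i$ are independent copies of an auxiliary noise variable. Reject when
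\begin{equation}\label{eq:rule}
\sqrt{N_2}\,\bar S>c_0+c_1\wh\sigma ,
\end{equation}
where $\bar S$ and $\wh\sigma$ are the empirical mean and standard deviation of the scores. This covers studentized statistics, held-out log-likelihood ratios, and thresholds from concentration inequalities. The noise allows for synthetic draws from generators.

A held-out test is \emph{conditionally valid} if, for every output of the learner, \eqref{eq:rule} has probability at most $0.05$ whenever the second fold is i.i.d.\ from a null law. This is the usual guarantee that sample splitting is meant to provide. Without it, the learner could run any test on the first fold and pass on the verdict.

Let $N^\star(n,\cN)$ be the smallest $N$ with the following property. For every covariate space and every valid test $\phi$ on $n$ observations, some conditionally valid held-out test with $N_1+N_2\le N$ has power at least $0.9$ at every law where $\phi$ does.

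\smallskip
\noindent\textit{From a test to a score.}
The first step distributes the evidence in a sample over its observations.

\begin{lemma}\label{lem:loo}
Let $q(\cdot\mid z)$ be a conditional law on a finite set. Let $\Psi(v_1,\dots,v_n)>0$, where $v_i=(z_i,u_i)$, have mean one under independent $u_i\sim q(\cdot\mid z_i)$, for all $z_1,\dots,z_n$. Then there is a function $\rho(v;\cD)>0$, symmetric in the $n-1$ points of $\cD$, with
\[
\sum_u q(u\mid z)\rho(z,u;\cD)=1,\qquad
\sum_{i=1}^n\log\rho(v_i;v_{-i})\ge\frac1{n!}\sum_\pi\log\Psi(v_{\pi(1)},\dots,v_{\pi(n)}),
\]
where $\pi$ ranges over permutations. If changing the responses changes $\Psi$ by a factor of at most $2$, then $1/2\le\rho\le2$.
\end{lemma}

\noindent\textit{A generator constrained to the null.}
Given a valid $\phi$, we train a conditional generator that must obey \eqref{eq:null}, with $\phi$ as discriminator. Let $T=\lceil80n\log k\rceil$, take disjoint training batches $\cD_1,\dots,\cD_T$ of size $n-1$, and let $p_1(\cdot\mid z)$ be uniform. For $t\in[T]$:
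\begin{enumerate}[label=(\roman*)]
\item For each $z$, let $q_t(\cdot\mid z)$ minimize $\KL(q\,\|\,p_t(\cdot\mid z))$ over $q\in\cN$.
\item Apply Lemma~\ref{lem:loo} to $q_t$ and $\Psi_t=(1+\phi)/\E_{q_t}[1+\phi\mid z_1,\dots,z_n]$, and put $\rho_t=\rho(\cdot\,;\cD_t)$.
\item Set $g_t=(1+\rho_t)/2$ and $p_{t+1}(u\mid z)=q_t(u\mid z)g_t(z,u)$.
\end{enumerate}
The learned score is
\begin{equation}\label{eq:score}
s(z,u)=\frac1T\Big\{\sum_{t=1}^T\log g_t(z,u)-\log k\Big\}.
\end{equation}
We evaluate it on $N_2=2500n^2$ new observations and reject when $\sqrt{N_2}\,\bar S>2.5$.

\subsection{Theoretical properties}

The main result shows that only two growth exponents need to be distinguished.

\begin{theorem}\label{th:dich}
Let $\cN$ be a nonempty closed convex set of laws on $k\ge2$ points.
\begin{enumerate}[label=(\alph*)]
\item $N^\star(n,\cN)\le Cn^2\log k$ for an absolute constant $C$. The score \eqref{eq:score} achieves this bound.
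\item If $\cN$ is a linear simplex, then $N^\star(n,\cN)\le C_{\cN}\,n$.
\item Otherwise, $N^\star(n,\cN)\ge c_{\cN}\,n^2/\log^3n$ for some $c_{\cN}>0$ and all sufficiently large $n$.
\end{enumerate}
\end{theorem}

For CDE the bounds are uniform in the number of response values. We write $\cN_\infty$ for the laws on $\R\times\R$ with equal marginals. The definition of $N^\star$ applies to it unchanged.

\begin{theorem}\label{th:cde}
There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$, we have $N^\star(n,\cN_2)\le Cn$, $N^\star(n,\cN_\infty)=\infty$, and
\[
\frac{c\,n^2\log r}{\log^3(n\log r)}\le N^\star(n,\cN_r)\le C\,n^2\log r\qquad(3\le r<\infty).
\]
\end{theorem}

The upper bounds are proved in Sections~\ref{sm:quad} and~\ref{sm:lin}. The lower bounds follow from a stronger statement, proved in Section~\ref{sm:low}.

\begin{theorem}\label{th:hard}
Suppose either that $\cN$ is as in Theorem~\ref{th:dich}(c) and $B=1$, or that $\cN=\cN_r$ and $B$ is a positive integer with $3^B\le r\le\infty$. There are $c,n_0>0$, depending on $\cN$ in the first case and absolute in the second, with the following property. For $n\ge n_0$ and $D=Bn^2$, there are a finite covariate space in $\R^{BD^4+1}$, a valid test $\phi$ on $n$ observations, and a random law $P$ such that, for every $N\le cD/\log^3D$:
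\begin{enumerate}[label=(\alph*)]
\item With probability at least $0.9$, the power of $\phi$ at $P$ is at least $0.9$.
\item For any held-out test with $N_1+N_2\le N$, valid or not, the rejection probability averaged over $P$ changes by at most $8D^{-1/3}$ if the second fold is instead drawn i.i.d.\ from a suitable random null law. This law may be dependent on the first fold.
\item Let $V_1,\dots,V_N$ be i.i.d.\ from $P$, with $P$ integrated out. On an event determined by $Z_1,\dots,Z_N$ and of probability at least $1-2/D$, the law of $U_i$ given $(Z_i,V_{-i})$ belongs to $\cN$ for every $i$.
\end{enumerate}
In the second case, under every realization of $P$, the responses $X$ and $Y$ are functions of $Z$ and are never equal.
\end{theorem}

\begin{remark}\label{rem:scope}
Part (b) applies to each fold of the statistic of \citet{jin2026}, with any kernel, generators and number of synthetic draws. Their calibration is asymptotic, but (b) assumes nothing about calibration. Part (c) covers procedures that reuse data. Consider a product $\prod_i\{1+s_i(V_i)\}$ in which $s_i\ge-1$ has nonpositive mean under $\cN$ at each $z$, and is learned from all covariates and the earlier responses. Given covariates in the event in (c), it has mean at most one. The same holds for averages of such products over folds or orderings. Rejecting when the average exceeds $20$ thus has average power at most $0.05+2/D$.
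\end{remark}

\begin{remark}\label{rem:gen}
For fixed $3\le r<\infty$ and a characteristic kernel, the quadratic order is attained by scores of the form \eqref{eq:jin}. View \eqref{eq:score} as weights on the directed edges $xy$. It has nonpositive mean under $\cN_r$ and $|s|\le1$; see Section~\ref{sm:quad}. So no cycle has positive weight, and the largest weight $h(x,z)$ of a walk starting at $x$ is finite. Then
\[
s(z,xy)\le h(x,z)-h(y,z)\le-s(z,yx)\le1 .
\]
The Gram matrix of $\cK$ is positive definite on zero-sum vectors. Hence, up to a function of $z$, we can write $h(x,z)=\sum_{x'}\cK(x,x')d(x',z)$ with $d$ bounded and $\sum_{x'}d(x',z)=0$. Take generators with probabilities $1/r\pm\theta d/2$, for a small $\theta>0$ depending on the Gram matrix. With one synthetic draw, \eqref{eq:jin} is bounded and has conditional mean $\theta\{h(X,Z)-h(Y,Z)\}$. The proof in Section~\ref{sm:quad} then applies with different constants. These generators are trained jointly, and they need not estimate either conditional law.
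\end{remark}

\section{Examples}

Theorem~\ref{th:dich} reduces the question for other hypotheses to elementary geometry.

\smallskip
\noindent\textbf{Example 1:} \textit{Moment restrictions.}
Consider $\E[f(U)\mid Z]=0$, where $f$ is positive at $k_+\ge1$ points, negative at $k_-\ge1$ points and zero at $k_0$ points. The cone $\cC$ has dimension $k_++k_-+k_0-1$ and has $k_+k_-+k_0$ extreme rays. The cost is therefore at most linear exactly when $\min(k_+,k_-)=1$. For instance, testing $\E[U\mid Z]=0$ costs $O(n)$ on $\{-1,0,1\}$ and is nearly quadratic on $\{-2,-1,1,2\}$.

\smallskip
\noindent\textbf{Example 2:} \textit{Moment inequalities.}
If $f$ takes both signs, the hypothesis $\E[f(U)\mid Z]\le0$ defines a proper full-dimensional subset of $\Delta$. Its cost is nearly quadratic, even for a binary response.

\smallskip
\noindent\textbf{Example 3:} \textit{Exchangeable pairs.}
The symmetric laws on $[r]^2$ form a linear simplex. Here $A$ can be taken to be symmetrization, so the constant in Section~\ref{sm:lin} does not depend on $r$. This null is contained in \eqref{eq:cde}. Every valid CDE test is therefore matched at linear cost by a held-out test that is valid for conditionally exchangeable pairs. The quadratic cost in Theorem~\ref{th:cde} comes from requiring validity under arbitrary dependence within pairs.

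\section{Conclusion}

For closed convex conditional hypotheses on a finite response set, held-out tests match all valid tests up to a constant factor in sample size exactly when the null has no Bell box. When it has one, the worst-case cost is quadratic up to logarithms, and a larger covariate dimension cannot raise it further. For CDE the transition occurs at three response values.

These are worst-case statements. The hard alternatives use a specially designed covariate law of polynomially large dimension, so held-out tests may well be optimal on a given smooth or sparse class. We have not optimized constants or made the learners computationally efficient, and the logarithmic gap remains open.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{SM\arabic{section}}
\renewcommand{\theHsection}{SM\arabic{section}}

\section{Proofs of the Lemmas}\label{sm:lemmas}

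\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Let $L=\operatorname{span}\cN$. We consider three cases.

Suppose $\cN$ is a linear simplex. Its vertices $q_1,\dots,q_d$ form a basis of $L$, and the coordinate functionals in this basis are nonnegative on $\cC=L\cap\R^k_+$. By Farkas' lemma, they are represented on $L$ by nonnegative vectors $a_1,\dots,a_d$. Then $A=\sum_iq_ia_i^\top$ has the required properties. If a law $M$ has rows and columns in $\cC$, then $M=AMA^\top=\sum_{i,l}(a_i^\top Ma_l)q_iq_l^\top$. This is a mixture of products, so $M$ is not a Bell box.

Suppose $\cN=\Delta\cap L$ is not a simplex. We use the main theorem of \citet{aubrun2021}. It states that if $\cC_1,\cC_2$ are closed, pointed, full-dimensional convex cones in finite-dimensional spaces, and neither is generated by a basis, then there is a tensor that is nonnegative on all products of functionals from the dual cones but is not a sum of tensors $x_1\otimes x_2$ with $x_i\in\cC_i$. Apply this to two copies of $\cC\subset L$. Coordinates belong to the dual cone, so the tensor is a nonzero nonnegative matrix with rows and columns in $L$. After normalization it is a Bell box.

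Finally, suppose there is $p\in(\Delta\cap L)\setminus\cN$. Take $q^\circ$ in the relative interior of $\cN$. The segment from $q^\circ$ to $p$ leaves $\cN$ at a relative boundary point $q^*=\varepsilon q^\circ+(1-\varepsilon)p$, with $0<\varepsilon<1$. There is a vector $\ell$ with $\ell^\top q\ge0$ on $\cN$ and $\ell^\top q^*=0<\ell^\top q^\circ$. Let
\[
M=(2-\varepsilon)^{-1}\big(q^*q^{\circ\top}+q^\circ q^{*\top}-\varepsilon q^\circ q^{\circ\top}\big).
\]
This matrix is symmetric with total mass one. Its row $u$ is a positive multiple of $\{q^*(u)-\varepsilon q^\circ(u)\}q^\circ+q^\circ(u)q^*\in\cC$. Since $\ell^\top M\ell<0$, it is a Bell box.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Regard $xy$ as a directed edge. A law with equal marginals is a circulation, and hence a mixture of uniform laws on simple directed cycles, including loops. The matrix $M$ is symmetric. Each nonzero row is constant on an edge-disjoint union of cycles and zero elsewhere, so it lies in $\cC$.

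For each cycle other than a loop, the columns that are positive in all its rows are as follows:
\[
\begin{array}{c|ccccc}
\text{cycle}&\{12,21\}&\{23,32\}&\{31,13\}&\{12,23,31\}&\{21,32,13\}\\\hline
\text{columns}&\{32,13\}&\{12\}&\{12\}&\{23,31\}&\{21\}
\end{array}
\]
None of these column sets contains a cycle, and loops have zero rows. The product of any two cycles has at most nine elements, and at least one of them is a zero of $M$. Every product of members of $\cN_3$ therefore gives $\{M>0\}$ probability at most $8/9$, whereas $M$ gives it probability one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Let $\Psi^{(i)}$ be the average of $\Psi$ over $u_{i+1},\dots,u_n$ under $q$, with all covariates fixed. Then $\Psi^{(0)}=1$, so $\Psi$ is the product of the ratios $\Psi^{(i)}/\Psi^{(i-1)}$. The $i$th ratio has mean one under $u_i\sim q(\cdot\mid z_i)$. Under the last hypothesis of the lemma it lies in $[1/2,2]$. Define $\rho(v;\cD)$ as the average, over all orderings of $(v,\cD)$, of the ratio at the position occupied by $v$. Concavity of the logarithm gives the stated inequality.
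\end{proof}

We also record two inequalities, valid for $-1<y\le1$:
\begin{align}
(1+y/2)^{-1/2}&\le1-\tfrac14\log(1+y),\label{eq:i1}\\
(1+y)^{1/4}&\le1+\tfrac12\log(1+y/2).\label{eq:i2}
\end{align}
Both are equalities at $0$. The derivatives of the right side minus the left have the signs of $1+y-(1+y/2)^{3/2}$ and $(1+y)^{3/4}-1-y/2$, respectively. These two functions are concave, vanish at $0$ and are positive at $1$. They therefore have the sign of $y$, which proves both inequalities.

\section{Proof of Theorem~\ref{th:dich}(a)}\label{sm:quad}

\noindent\textit{Validity.}
We use Theorems 2.1 and 2.2 of \citet{csiszar1975}. If $\KL(\cdot\|p)$ is finite somewhere on the closed convex set $\cN$, it has a unique minimizer $q^*$ there, and $\KL(q\|p)\ge\KL(q\|q^*)+\KL(q^*\|p)$ for all $q\in\cN$. The unique minimizer is a Borel function of $p$.

Fix $z$, suppress it from the notation, and take $q\in\cN$. By Lemma~\ref{lem:loo}, $g_t\in[3/4,3/2]$ and $p_{t+1}$ is a probability vector. Inductively all divergences below are finite, and
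\[
\KL(q\|p_{t+1})=\KL(q\|q_t)-q^\top\log g_t\le\KL(q\|p_t)-q^\top\log g_t .
\]
Summing gives $\sum_tq^\top\log g_t\le\KL(q\|p_1)\le\log k$. Thus $s$ has nonpositive mean under every null law, whatever the training data. Also $|s|\le1$. By Hoeffding's inequality the conditional level is at most $e^{-2.5^2/2}<0.05$.

\smallskip
\noindent\textit{Power.}
Suppose $\phi$ has power at least $0.9$ at $P$. Let $\E_t$ denote expectation given the first $t-1$ batches. The law with the covariate marginal of $P$ and conditional law $q_t$ is null. Validity of $\phi$, Jensen's inequality and $\log(1+\phi)\ge\phi\log2$ give
\[
P^{\otimes n}\log\Psi_t\ge0.9\log2-\log1.05>1/2 .
\]
By Lemma~\ref{lem:loo} and exchangeability, $\E_t[P\log\rho_t]\ge1/(2n)$. Jensen's inequality and \eqref{eq:i1} then yield
\[
\E_t\exp(-\tfrac12P\log g_t)\le\E_t[Pg_t^{-1/2}]\le1-\tfrac14\E_t[P\log\rho_t]\le e^{-1/(8n)} .
\]
By iterated expectation and Markov's inequality,
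\[
\PP\Big(\sum_tP\log g_t\le\frac T{8n}\Big)\le e^{-T/(16n)}\le k^{-5}\le\frac1{32}.
\]
Outside this event, $Ps\ge1/(8n)-1/(80n)\ge1/(10n)$, so $\sqrt{N_2}\,Ps\ge5$. Hoeffding's inequality bounds the conditional probability of acceptance by $0.05$. The power exceeds $0.9$, and the sample size is at most $nT+2500n^2\le Cn^2\log k$.\qed

\section{Proof of Theorem~\ref{th:dich}(b)}\label{sm:lin}

Take $A$ from Lemma~\ref{lem:geom}, and let $\chi\ge1$ bound its column sums. Suppose $\phi$ is valid and has power at least $0.9$ at $P$. The measure $Q(dz,u')=\sum_uA_{u'u}P(dz,u)$ is a nonnegative multiple of a null law.

\smallskip
\noindent\textit{Step 1: reduction to signs.}
Transform each training observation $(Z,U)$ independently into $\wt V=(O,\epsilon)$. Output $((Z,U),+1)$ with probability $1/(2\chi)$, and $((Z,u'),-1)$ with probability $A_{u'U}/(2\chi)$ for each $u'$. Otherwise output a blank symbol with a fair sign. The nonblank positive and negative outputs have measures $P/(2\chi)$ and $Q/(2\chi)$.

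Let $n'=\lceil100\chi n\rceil$. For $n'$ transformed points, let $\phi_\pm$ be $\phi$ applied to the first $n$ nonblank points of sign $\pm1$, or $0$ if there are too few. Put $\Psi=1+(\phi_+-\phi_-)/2$. Reversing all signs exchanges $\phi_+$ and $\phi_-$, so $\Psi$ has mean one under fair signs.

By Chebyshev's inequality there are enough positive points with probability at least $0.97$. Thus $\E\phi_+\ge0.87$, while $\E\phi_-\le0.05$ by validity. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\E\log\Psi\ge0.15$. Also $|\log\Psi|\le1$. Apply Lemma~\ref{lem:loo} with covariate $O$, response $\epsilon$ and $q$ uniform. The resulting $\rho$ has the form $1+\epsilon w(o;\cD)$ with $|w|<1$.

\smallskip
\noindent\textit{Step 2: learning.}
Use $2N_0$ transformed points, where $N_0=40000n'$. All sums in this step run over $N_0<t\le2N_0$. Let $w_t$ be the average of $w(\cdot\,;\cD)$ over the $(n'-1)$-subsets $\cD$ of the first $t-1$ points. Put $y_t=\epsilon_tw_t(O_t)$. For a fixed function $w$, let $\gamma(w)=\E\log\{1+\epsilon w(O)\}$.

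Let $L_t$ be the U-statistic of the first $t$ points whose kernel is the symmetrization of $\log\Psi$. Let $\cG_t$ be generated by the unordered first $t$ points and by all later points. Then $L_t$ is a reverse martingale for $\cG_t$, with mean at least $0.15$ and $\Var L_{N_0}\le n'/N_0$. By Doob's inequality, $\min_tL_t\ge0.1$ with probability at least $0.99$.

Given $\cG_t$, the $t$th point is uniform among the first $t$. Concavity and Lemma~\ref{lem:loo} give $\E[\log(1+y_t)\mid\cG_t]\ge L_t/n'$. Moreover, $y_t$ is $\cG_{t-1}$-measurable. Conditioning successively on $\cG_{N_0+1},\cG_{N_0+2},\dots$ and using \eqref{eq:i1}, we obtain
\[
\E\exp\sum_t\Big\{\frac{L_t}{4n'}-\frac12\log(1+y_t/2)\Big\}\le1 .
\]
Conditioning instead on the past and using \eqref{eq:i2} at $y_t/2$, we obtain
\[
\E\exp\sum_t\Big\{\frac14\log(1+y_t/2)-\frac12\gamma(w_t/4)\Big\}\le1 .
\]
Each exponent exceeds $5$ with probability at most $e^{-5}$. With probability at least $0.97$, therefore, $\sum_t\gamma(w_t/4)\ge N_0/(40n')-15=985$. By concavity, $\wh w=(4N_0)^{-1}\sum_tw_t$ then satisfies $\gamma(\wh w)\ge1/(50n')$.

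\smallskip
\noindent\textit{Step 3: evaluation.}
Define
\[
f(z,u)=\wh w(z,u)-\sum_{u'}A_{u'u}\wh w(z,u'),\qquad s=\log(1+\theta f),\qquad\theta=\frac1{16\chi}.
\]
Then $|\theta f|\le1/32$. Since $Aq=q$ on $\cN$, $f$ has mean zero under every null law. By Markov's inequality, rejecting when $\sum_is(V_i)>\log20$ is conditionally valid.

Work on the event of Step 2, and put $\mu=Pf=P\wh w-Q\wh w$. Blank outputs contribute at most zero to $\gamma$, and $\log(1+x)\le x-x^2/4$ on $(-1,1]$. Hence
\[
\frac{\chi}{25n'}\le2\chi\gamma(\wh w)\le\mu-\tfrac14(P\wh w^2+Q\wh w^2).
\]
By Cauchy--Schwarz, $Pf^2\le2P\wh w^2+2\chi Q\wh w^2\le8\chi\mu$. It follows that
\[
Ps\ge\theta\mu-\theta^2Pf^2\ge\frac{\theta\mu}2\ge\frac1{800n'},\qquad Ps^2\le4\theta^2Pf^2\le4Ps .
\]
With $N_2=800000n'$, Chebyshev's inequality bounds the conditional probability of acceptance by $0.01$. The total sample size is at most an absolute constant times $\chi n$.\qed

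\section{Proof of Theorem~\ref{th:hard} and the Lower Bounds}\label{sm:low}

We treat the two cases together by means of a base set $\cN^0$ of laws on an alphabet $\cU^0$.

In the first case, $\cN^0=\cN$ and $\cU^0$ is the union of the supports of its members. Take $M$ and $F$ from Lemma~\ref{lem:geom} and \eqref{eq:bell}, and put $F_1=F$.

In the second case, $\cU^0$ consists of the six off-diagonal pairs in $[3]^2$, and $\cN^0$ consists of the members of $\cN_3$ supported there. Take $M$ and $F$ from Lemma~\ref{lem:three}. Identify $3^B$ response values with $[3]^B$, and assign the coordinates $(1,\dots,1)$ to all other values. A pair of responses then has $B$ coordinates in $[3]^2$, which we call \emph{layers}. Let $F_\beta$ be $F$ applied to layer $\beta$.

Two facts hold in both cases. Every product of $B$ members of $\cN^0$ belongs to $\cN$. Each $F_\beta$ has nonpositive mean under every product of two members of $\cN$. In the second case, these follow because products and coordinate maps preserve equality of marginals.

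Let $\cC^0$ be the cone over $\cN^0$. It contains the rows and columns of $M$. Choose $\bar q$ in its relative interior, scaled so that $\bar q\ge1$ on $\cU^0$. Choose $\Lambda_0>0$ so that $\Lambda_0\bar q-x\in\cC^0$ for every row or column $x$ of $M$. Choose $\eta\in(0,1]$ with $(1+\eta|\bar q|)^2\le1+\delta/4$. Constants below depend only on these fixed objects. Put
\[
j=\lceil3\log D\rceil,\qquad m=D^4,\qquad\tau=\eta/(9j^2).
\]

\subsection{A distribution of hidden states}

Take the $j+1$ extremal points of the Chebyshev polynomial $T_j$, transported affinely to $[\tau,1]$. Let $\nu$ be the signed measure that gives each point the value at $0$ of its Lagrange basis polynomial. Then
\begin{equation}\label{eq:cheb}
\int g\,d\nu=g(0)\quad\text{for every polynomial $g$ of degree at most $j$.}
\end{equation}
The weights alternate in sign, as do the values $\pm1$ of the transported Chebyshev polynomial. Applying \eqref{eq:cheb} to that polynomial shows that the total variation of $\nu$ is
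\[
T_j\Big(\frac{1+\tau}{1-\tau}\Big)=\cosh\Big(j\log\frac{1+\sqrt\tau}{1-\sqrt\tau}\Big)\le\cosh(3j\sqrt\tau)\le1+\eta .
\]
Since $\nu$ has total mass one, its negative part $\nu_-$ has mass $\eta'\le\eta$. Let $\sigma=\int t^{-1}d\nu$ and $\Lambda=\max(2/\tau,\,j\Lambda_0)$, so that $\Lambda\ge|\sigma|$.

A \emph{state} is a triple $(e,t,u)$ consisting of a type $e\in\cU^0$, an activity $t\in[0,1]$ and a response $u\in\cU^0$. Fix any type $e_0$, and give states the weights
\begin{align*}
\Gamma(e,t,u)&=t^{-1}\big[\nu(\{t\})1\{u=e\}+\nu_-(\{t\})\bar q(u)\big]\qquad(t>0),\\
\Gamma(e_0,0,u)&=\Lambda\bar q(u)-\sigma .
\end{align*}
Other states with $t=0$ have weight zero. The weights are nonnegative because $\bar q\ge1$, and their total $G$ is at most $Cj^2$. States will be drawn from $\Gamma/G$. This distribution has two properties.

\smallskip
\noindent\textit{A typical edge violates the Bell inequality.}
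For two independent states, let $W=tt'M(e,e')\in[0,1]$ and $\omega=\E W$. Since $\sum_tt\,\Gamma(e,t,\cdot)=\mathbf e_e+\eta'\bar q$, we have
\begin{equation}\label{eq:edge}
\omega=\frac{(1+\eta'|\bar q|)^2}{G^2}\ge\frac c{j^4},\qquad
\E[WF(u,u')]\ge\frac{\delta-\{(1+\eta'|\bar q|)^2-1\}}{G^2}\ge\frac{\omega\delta}2 .
\end{equation}

\smallskip
\noindent\textit{Up to $j$ neighbors reveal no violation.}
Fix $d\le j$ neighboring states $(e_l,t_l,u_l)$. Let $x_l=t_lM(\cdot,e_l)$, or the corresponding multiple of a row. Suppose that we observe conditionally independent bits $b_l\sim\mathrm{Bernoulli}(t\,x_l(e))$. We claim that
\begin{equation}\label{eq:post}
\text{the conditional law of $u$ given $b_1,\dots,b_d$ belongs to $\cN^0$.}
\end{equation}
The likelihood $\cL(e,t)=\prod_l\{tx_l(e)\}^{b_l}\{1-tx_l(e)\}^{1-b_l}$ is a polynomial in $t$ of degree at most $j$. Write it as $\ell_0+\ell_1(e)t+\cdots$, where $\ell_0$ does not depend on $e$. By \eqref{eq:cheb}, $\int t^{-1}\cL(e,t)\,d\nu=\ell_0\sigma+\ell_1(e)$. Consequently,
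\[
\sum_{e,t}\Gamma(e,t,\cdot)\cL(e,t)=\ell_1+\ell_0\Lambda\bar q+\Big\{\sum_e\int t^{-1}\cL(e,t)\,d\nu_-\Big\}\bar q .
\]
The last term lies in $\cC^0$. If at least two bits equal one, the other terms vanish. If only $b_l$ equals one, they sum to $x_l\in\cC^0$. If all bits are zero, they sum to $\Lambda\bar q-\sum_lx_l$, which lies in $\cC^0$ because $\Lambda\ge j\Lambda_0$ and $t_l\le1$. Normalizing proves \eqref{eq:post}.

\subsection{The random alternative}

Set $\lambda=\delta/32$, $J=\lceil(768/\delta^2)^2\rceil$, $b=\lfloor n/J\rfloor$ and
\[
p=\frac{4\lambda}{Bb(b-1)\omega}.
\]
For $n\ge n_0$, \eqref{eq:edge} gives $p\le C_1j^4/D$ for some constant $C_1\ge1$. Since $b\le\sqrt D$, we may also assume $bp\le\delta/16$. Choose $c$ in the theorem so that $N\le D/(\mathrm e^2C_1j^3)$. Then $N\le D$ and
\begin{equation}\label{eq:deg}
\PP\{\mathrm{Bin}(N,p)\ge j\}\le(\mathrm eNp/j)^j\le D^{-3}.
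\end{equation}

Take $m$ left vertices and $m$ right vertices. Carry out the following construction independently in each of the $B$ layers. Give all vertices independent states. For each left vertex $a$ and right vertex $a'$, independently given the states, draw a label
\[
A_{aa'}=0,\ 1,\ 2\quad\text{with probabilities}\quad1-p,\ \ p(1-W),\ \ pW,
\]
where $W$ is computed from their states. Call the pair \emph{linked} if $A_{aa'}\ne0$ and \emph{marked} if $A_{aa'}=2$. Links are independent of the states. Split the label into two shares: $R_{aa'}$ is an independent uniform element of $\mathbb Z_3$, and $R_{a'a}=A_{aa'}-R_{aa'}$ modulo $3$. Either share alone is uniform and independent of all states and labels.

For each vertex $a$, let $z^a$ list the index $a$ and its $Bm$ shares. Let $u^a$ list the responses in its $B$ states. The random law $P$ is uniform on the $2m$ points $v^a=(z^a,u^a)$, and the covariate space is $[2m]\times\{0,1,2\}^{Bm}$. The covariates of a set of vertices reveal the labels within that set, and otherwise consist of independent noise. The last assertion of Theorem~\ref{th:hard} holds because $\cU^0$ contains only off-diagonal pairs.

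\subsection{Proof of part (a)}

Form $J$ disjoint blocks of $b$ observations. Within a block, a \emph{mark} is a triple $(\beta,i,i')$ such that $Z_i$ has a left index, $Z_{i'}$ has a right index, and their mutual shares in layer $\beta$ sum to $2$ modulo $3$. If the block has exactly one mark, set $\Xi=F_\beta(U_i,U_{i'})$. Otherwise set $\Xi=0$. The test $\phi$ rejects when the sum of the $J$ block values exceeds $2.5\sqrt J$.

Marks are functions of the covariates. Under any null law, the responses are independent given the covariates and have laws in $\cN$. Thus $\E\Xi\le0$, and $\phi$ is valid by Hoeffding's inequality.

Now sample from $P$ and integrate $P$ out. A vertex is repeated with probability at most $n^2/m$. Up to this error, we may treat the observations as distinct vertices with independent fair sides, so that the blocks are independent. Let $K$ be the number of marks in a block. Then $\E K=Bb(b-1)p\omega/4=\lambda$.

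Two potential marks in different layers, or on disjoint observations, are independent given the sides. Such pairs contribute at most $4\lambda^2$ to $\E K(K-1)$. Given a mark, a second one in the same layer that shares an observation requires a link on one of at most $2b$ other pairs. Hence $\E K(K-1)\le4\lambda^2+2\lambda bp$.

The value $\Xi$ differs from the sum of $F_\beta$ over all marks by at most $K(K-1)$. By \eqref{eq:edge},
\[
\E\Xi\ge\lambda(\delta/2-4\lambda-2bp)\ge\lambda\delta/4=\delta^2/128 .
\]
So $\sqrt J\,\E\Xi\ge6$, and the average acceptance probability is at most $\exp(-3.5^2/2)+n^2/m\le0.01$. Markov's inequality gives (a).

\subsection{Proof of part (c)}

Consider the event that the $N$ sampled vertices are distinct and that, in every layer, each is linked to at most $j$ of the others. It is determined by the covariates. By \eqref{eq:deg}, it fails with probability at most $N^2/m+NBD^{-3}\le2/D$.

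On this event, condition on all sampled covariates and on the full states of the sampled vertices other than the $i$th. The layers are conditionally independent. In each layer, the only information about the $i$th state is which of its links within the sample are marked. By \eqref{eq:post}, the conditional law of $U_i$ is a product of members of $\cN^0$, and so lies in $\cN$. Averaging over the unobserved types and activities preserves this, because $\cN$ is convex.

\subsection{Proof of part (b)}

Let $I$ be the set of vertices in the first fold. Let $\cG$ be generated by that fold, the states of the vertices in $I$, and the learner's randomness. Put $\bar P=\E[P\mid\cG]$. Given $\cG$, the states outside $I$ keep their prior distribution, and so do the labels involving them given the states. This is because $\cG$ contains at most one share of each such label.

\smallskip
\noindent\textit{The law $\bar P$ is nearly null.}
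Call a covariate value good if its vertex is outside $I$ and has at most $j$ links to $I$ in every layer. Given $\cG$, this is a property of the covariate value alone. As in the proof of (c), $\bar P(\cdot\mid z)\in\cN$ at every good $z$. The other values have $\bar P$-probability at most $N/m+BD^{-3}$. Replace the conditional law at those values by a fixed member of $\cN$, and call the result $Q$. Then $Q$ is null, and the total variation distance between $\bar P^{\otimes N_2}$ and $Q^{\otimes N_2}$ is at most $2/D$.

\smallskip
\noindent\textit{Fixed functions concentrate.}
For every $\cG$-measurable function $f$ with values in $[0,1]$, we claim that
\begin{equation}\label{eq:var}
\Var(Pf\mid\cG)\le1/m .
\end{equation}
Write $f_a=f(v^a)$ for $a\notin I$, and first condition on all states as well as on $\cG$. The vectors $\xi_{aa'}$, which collect both shares of a pair in all layers, are then independent. Each $f_a$ depends only on the vectors incident to $a$. Two terms share at most one vector, so their covariance is either zero or at most
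\[
\tfrac12\Var\E[f_a\mid\xi_{aa'}]+\tfrac12\Var\E[f_{a'}\mid\xi_{aa'}].
\]
By orthogonality, $\sum_{a'}\Var\E[f_a\mid\xi_{aa'}]\le\Var f_a\le1/4$. The conditional variance of $\sum_af_a$ is therefore at most $m$.

The conditional mean of $f_a$ depends only on $\cG$ and the states of $a$, because its shares toward vertices outside $I$ are independent and uniform. Given $\cG$, these means are independent, so their sum has variance at most $m/2$. Adding the two bounds and dividing by $(2m)^2$ proves \eqref{eq:var}.

\smallskip
\noindent\textit{Comparison of rejection probabilities.}
Let $d_s$ be the Kolmogorov distance between the laws of $s(V,\kappa)$ under $P$ and under $\bar P$. Put $H=\lceil m^{1/3}\rceil$, and take the quantiles of the latter law at levels $1/H,\dots,(H-1)/H$. Then $d_s$ is at most $1/H$ plus the largest discrepancy over the open and closed half-lines ending at these quantiles. Apply \eqref{eq:var} to the indicators of these half-lines, averaged over $\kappa$. This gives
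\[
\E[d_s\mid\cG]\le1/H+\sqrt{2H/m}\le3m^{-1/3}.
\]

With all other scores fixed, $\sqrt{N_2}\,\bar S-c_1\wh\sigma$ is a concave or a convex function of one score. The corresponding section of the region \eqref{eq:rule} is an interval or the complement of one. Replacing the law of one evaluation point from $P$ by $\bar P$ therefore changes the rejection probability by at most $2d_s$. Replacing all of them, and then passing to $Q$, changes the average rejection probability by at most
\[
6Nm^{-1/3}+2/D\le8D^{-1/3}.
\]
This completes the proof of Theorem~\ref{th:hard}.\qed

\subsection{Proofs of Theorem~\ref{th:dich}(c) and Theorem~\ref{th:cde}}

Enlarge $n_0$ so that $8D^{-1/3}\le1/2$. By Theorem~\ref{th:hard}(b), a conditionally valid held-out test on at most $cD/\log^3D$ observations has average power at most $0.55$. If it had power at least $0.9$ wherever $\phi$ does, its average power would be at least $0.81$ by Theorem~\ref{th:hard}(a). Hence $N^\star(n,\cN)>cD/\log^3D$.

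Taking $B=1$ proves Theorem~\ref{th:dich}(c). For $3\le r<\infty$, take $B=\lfloor\log_3r\rfloor$. For $r=\infty$, let $B\to\infty$. The upper bounds in Theorem~\ref{th:cde} are Theorem~\ref{th:dich}(a) with $k=r^2$, and Theorem~\ref{th:dich}(b) for $\cN_2$.\qed

\end{document}
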